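# OPTIMAL BOREL MEASURE CONTROLS FOR THE THREE-DIMENSIONAL STATIONARY BOUSSINESQ SYSTEM WITH FINITELY MANY SINGULAR POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L^2$-tracking for the three-dimensional stationary Boussinesq system with Borel measures as controls, for arbitrary viscosity and data of arbitrary size. Weak limits of finite-energy states of bounded cost are shown to solve the system and to have finitely many singular points, each of which absorbs a definite amount of force. If the cost charges at least this amount for every singular point, then an optimal control exists among all solutions with a finite singular set. When both controls act on the whole domain, every optimal control satisfies first-order conditions in qualified form, with no invertibility assumption on the linearized system. If in addition the targets are in $L^3$, then all Dirac masses of an optimal control lie in the finite singular set. An example with Landau jets shows that singular points do occur and that $L^3$ cannot be replaced by weak $L^3$.

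**Mathematics Subject Classification.** 49J20, 49K20, 35Q35, 76D55.

*Keywords and phrases:* Boussinesq system, Borel measures, sparse controls, partial regularity, concentration-cancellation, optimality conditions.

## 1. Introduction

Controls in measure spaces let the optimization decide where the actuators should be placed, and whether they should be points [3, 6]. For viscous flows this approach was developed by Casas and Kunisch [4, 5], and Peralta [16] extended it to the stationary Boussinesq system. Point forces at fixed positions are treated in [8]. All of these works on flows are two-dimensional. In that case a measure is a subcritical source, and bounded controls give compactness in a space where the convection term is continuous.

This fails in three dimensions. The total variation of the force is invariant under the Navier–Stokes scaling, and a point force generates a velocity of order $1/|x|$. We know of no a priori bound for the velocity in terms of the total variation of a large force. The cost does bound the velocity in $L^2$, but this alone is not enough. Indeed, Zhao [20] has shown that unforced stationary $L^2$-solutions are weakly dense among the solenoidal fields supported in a ball, so the set of all solutions is not weakly closed. The aim of this paper is a three-dimensional theory that needs no smallness assumption.

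We consider the system

$$
\begin{cases}
-\nu\Delta u+\operatorname{div}(u\otimes u)+\nabla P=\theta g+f_d+\mu&\text{in }\Omega,\\
\operatorname{div}u=0&\text{in }\Omega,\\
-\kappa\Delta\theta+\operatorname{div}(\theta u)=h_d+\vartheta&\text{in }\Omega,\\
u=0,\quad\theta=0&\text{on }\Gamma,
\end{cases}\tag{1.1}
$$

in a bounded $C^2$-domain $\Omega\subset\mathbb R^3$ with boundary $\Gamma$. Here $\nu,\kappa>0$, $g\in L^\infty$ and $f_d,h_d\in L^2$. The controls $\mu\in M(\omega_{\rm f})^3$ and $\vartheta\in M(\omega_{\rm t})$ are finite Borel measures on relatively closed sets $\omega_{\rm f},\omega_{\rm t}\subset\Omega$, extended by zero. We write $z=(u,\theta)$, $q=(\mu,\vartheta)$, $|\mu|=|\mu_1|+|\mu_2|+|\mu_3|$ and $\|\mu\|=|\mu|(\Omega)$. As in [16], the cost is

$$
J(z,q)=\tfrac12\|z-z_d\|_{L^2}^2+\alpha\|\mu\|+\beta\|\vartheta\|,\tag{1.2}
$$

with $\alpha,\beta>0$ and $z_d=(u_d,\theta_d)\in L^2(\Omega)^4$. A state has *finite energy* if it belongs to $H_0^1(\Omega)^4$.

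Roughly speaking, a point is singular for $z$ if the local Reynolds number, measured in weak $L^3$, does not become small there. The singular set $\Sigma(z)$ is introduced in Definition 2.1. We minimize

$$
J_\varepsilon(z,q)=J(z,q)+\alpha\sum_{x\in\Sigma(z)}\big(\varepsilon-|\mu|(\{x\})\big)_+\tag{1.3}
$$

over all solutions of (1.1) with finite singular set. Any $\varepsilon\in(0,\varepsilon_0\nu^2]$ is allowed, where $\varepsilon_0$ depends only on $\Omega$ and $\kappa/\nu$.

The sum in (1.3) vanishes for finite-energy states, and also when every singular point carries a point force of size at least $\varepsilon$. It accounts for forces of opposite sign that cancel in a weak limit. Theorem 2.6 shows that every approximation of $(z,q)$ by finite-energy states costs at least $J_\varepsilon(z,q)$ in the limit.

Our results are the following.

* The class of solutions with finite singular set is closed under weak limits with bounded $J_\varepsilon$ (Thm. 2.6). Hence $J_\varepsilon$ has a minimizer for all data and all control regions, and the number of its singular points is explicitly bounded (Thm. 3.1).
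* If $\omega_{\rm f}=\omega_{\rm t}=\Omega$, then every minimizer has an adjoint state in $H_0^1\cap L^\infty$, and the usual support conditions hold outside the singular set (Thm. 4.1). The invertibility of the linearized system assumed in [4, 16] is not needed.
* If moreover $z_d\in L^3$, then all Dirac masses of an optimal control lie in the singular set (Thm. 5.1). Thus there are finitely many of them, and none at points of small local Reynolds number.

The Navier–Stokes problem is included by taking $g=0$ and $h_d=\theta_d=0$. To our knowledge the results are new in that case as well. Corollary 3.2 gives three situations in which the sum in (1.3) is absent. In general we do not know whether it vanishes at a minimizer, nor whether $\min J_\varepsilon$ equals the infimum of $J$ over finite-energy states. These questions are tied to the classification of isolated singularities of steady flows, for which see [14, 19].

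The main technical step is a local estimate in which the force is small but the velocity is not (Lem. 2.4). We subtract a small solution, as in [12, 14], remove singularities by a uniqueness argument as in [13], and use a Caccioppoli inequality of the type in [10]. The cubic term is subquadratic in the gradient once the $L^2$-norm is known, and the cost provides exactly this norm. Confining the loss of compactness to finitely many points by a mass threshold is an idea from [2, 18]. The defect at those points disappears from the equations by concentration-cancellation, in the sense of [7].

Optimality conditions for flows with nonunique states and $L^2$-controls go back to [1]. Here no Fredholm theory is available at the singular points, so we use variations that avoid them. Dirac masses were excluded for scalar equations with bounded targets in [3, 17] by the maximum principle. For the force there is no such principle, and the convection term in the adjoint system has the same order as the term that rules out the Dirac mass. Lemma 5.2 resolves this difficulty.

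Section 2 treats the state system and Section 3 the existence of optimal controls. The optimality conditions are derived in Section 4, and Dirac masses are studied in Section 5.

## 2. Analysis of the state system

Divide $z,z_d,\kappa,g$ by $\nu$ and $P,f_d,h_d,q,\varepsilon$ by $\nu^2$. This turns the viscosity into $1$ and divides $J$ and $J_\varepsilon$ by $\nu^2$. **From now on $\nu=1$.** Constants denoted by $C$ depend only on $\Omega$ and $\kappa$.

### 2.1. Preliminaries

We fix $p=4/3$, so that $W^{1,p}\subset L^{12/5}$, the embedding $W^{1,p}\subset L^2$ is compact, and $L^p\subset H^{-1}$. Let $V^s$ be the space of solenoidal fields in $W_0^{1,s}(\Omega)^3$. We write $\operatorname{div}(v\otimes Y)=\sum_j\partial_j(v_jY)$ and $D\varphi=\frac12(\nabla\varphi+\nabla\varphi^T)$. On $L^{3,\infty}(U)$ we use the norm

$$
\|v\|_{*,U}=\sup_{A\subset U}|A|^{-2/3}\int_A|v|\,dx\le\|v\|_{L^3(U)},
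$$

and we omit $U$ if it is the whole domain. The Hölder and Sobolev inequalities in Lorentz spaces [15] give

$$
\|vw\|_{L^{3/2,\infty}}\le C\|v\|_*\|w\|_*,\qquad
\|vw\|_{L^s}\le C\|v\|_*\|\nabla w\|_{L^s},\tag{2.1}
$$

the latter for $w\in W^{1,s}(\mathbb R^3)$ and $s\in\{p,2\}$.

Let $\mathcal S$ be the solution operator of the Stokes problem, or of $-\kappa\Delta$ in the scalar case, with zero boundary values. It maps $W^{-1,s}$ to $W_0^{1,s}$ with pressure in $L^s$ for $1<s<\infty$, and $L^2$ to $H^2$ with pressure in $H^1$ ([9], Chap. IV). We interpolate between $s=p$ and $s=2$, and note that a measure $k$ is the divergence of a field with $L^{3/2,\infty}$-norm at most $C\|k\|$. This gives

$$
\|\mathcal S(k+\operatorname{div}T)\|_*+\|\mathcal S(k+\operatorname{div}T)\|_{W^{1,p}}\le C\big(\|k\|+\|T\|_{L^{3/2,\infty}}\big).\tag{2.2}
$$

A ball $B_r=B_r(x)$ is called *standard* if $r\le r_0$ and either $B_r\subset\Omega$ or $x\in\Gamma$. Here $r_0=r_0(\Omega)$ is so small that the sets $U_t=\Omega\cap B_t(x)$, $r/2\le t\le r$, are star-shaped with respect to a ball of radius $r/16$. On such a set the Bogovskii operator $\mathcal B$ is a right inverse of the divergence on functions of mean zero. It maps $L^s$ to $W_0^{1,s}$ and $W_0^{1,s}$ to $W_0^{2,s}$, and $\|\nabla\mathcal Bh\|_{L^s}\le C_s\|h\|_{L^s}$ ([9], Sect. III.3).

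We also use the iteration lemma ([11], Lem. 6.1). If $G$ is bounded and

$$
G(\rho)^2\le\tfrac12G(t)^2+A_1(t-\rho)^{-2}+A_2(t-\rho)^{-4}\quad\text{for }\tfrac r2\le\rho<t\le\tfrac{3r}4,\tag{2.3}
$$

then $G(r/2)^2\le C(A_1r^{-2}+A_2r^{-4})$.

Finally, we fix a small number $\gamma=\gamma(\Omega,\kappa)>0$. It is subject to finitely many conditions below, whose constants do not depend on $\gamma$.

**Definition 2.1.** *Let $z=(u,\theta)\in L^2(\Omega)^4$ satisfy the differential equations in (1.1) in the sense of distributions for some $P$. An open ball $B$ centered in $\bar\Omega$ is* good *if*

$$
\chi z\in W_0^{1,p}(\Omega)^4\ \text{ for all }\chi\in C_c^\infty(B),\qquad\|u\|_{*,\Omega\cap B}<\gamma .
$$

*The* singular set $\Sigma(z)$ *consists of the points of $\bar\Omega$ that lie in no good ball. The pair $(z,q)$ is* admissible *if $\Sigma(z)$ is finite.*

Finite-energy states have empty singular set. To an admissible pair we associate the measure

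$$
m_{z,q}=|\mu|+\sum_{x\in\Sigma(z)}\big(\varepsilon-|\mu|(\{x\})\big)_+\delta_x\quad\text{on }\bar\Omega .
$$

It gives mass at least $\varepsilon$ to every singular point, and $J_\varepsilon$ is obtained from $J$ by replacing $\|\mu\|$ with $m_{z,q}(\bar\Omega)$.

**Lemma 2.2.** *Let $\|v_1\|_*,\|v_2\|_*\le\gamma$ and $F\in W^{-1,p}(\Omega)^3$. Suppose that $y\in V^p$ solves*

$$
-\Delta y+\operatorname{div}(v_1\otimes y+y\otimes v_2)+\nabla\pi=F .
$$

*If $Z$ is one of the spaces $W_0^{1,p}$, $H_0^1$, $L^{3,\infty}$ and $\mathcal SF\in Z$, then $\|y\|_Z\le2\|\mathcal SF\|_Z$. The same holds for a solution $\eta\in W_0^{1,p}(\Omega)$ of $-\kappa\Delta\eta+\operatorname{div}(\eta v_1)=F$.*

*Proof.* By (2.1) and (2.2), the map $y\mapsto\mathcal S\operatorname{div}(v_1\otimes y+y\otimes v_2)$ has norm at most $C\gamma\le1/2$ in each of the three spaces. Hence $y$ is given by a Neumann series in $W_0^{1,p}$, and this series also converges in $Z$. The scalar case is identical. □

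### 2.2. Local estimates away from the singular set

In this subsection $(z,q)$ is admissible.

**Lemma 2.3.** *If $B$ is good and $\chi\in C_c^\infty(B)$, then*

$$
\|\chi\theta\|_{W^{1,p}}+\|\chi\theta\|_*\le C_\chi\big(\|h_d\|_{L^1}+\|\vartheta\|+\|\theta\|_{L^2}+\|\theta\|_{L^2}\|u\|_{L^2}\big).
$$

*If $\vartheta$ vanishes in $B$, then $\chi\theta\in H_0^1(\Omega)$.*

*Proof.* With $\tilde u=1_Bu$ we have

$$
-\kappa\Delta(\chi\theta)+\operatorname{div}(\chi\theta\tilde u)=\chi(h_d+\vartheta)+\theta u\cdot\nabla\chi+\kappa\theta\Delta\chi-2\kappa\operatorname{div}(\theta\nabla\chi).
$$

The estimate follows from (2.2) and Lemma 2.2. By (2.1), $\theta u\cdot\nabla\chi\in L^p$. So if $\vartheta$ vanishes in $B$, the right-hand side lies in $H^{-1}$, and Lemma 2.2 applies with $Z=H_0^1$. □

The next lemma is the basic a priori estimate. The radii of the good balls do not enter it.

**Lemma 2.4.** *There is $\varepsilon_0=\varepsilon_0(\Omega,\kappa)>0$ with the following property. Let $B_r$ be a standard ball that does not meet $\Sigma(z)$, and suppose that $f=\theta g+f_d+\mu$ satisfies $|f|(U_r)\le2\varepsilon_0$. Then $u=v+w$, where $v\in V^p$, $\|v\|_*+\|v\|_{W^{1,p}}\le\gamma/4$, and*

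$$
\|\nabla w\|_{L^2(U_{r/2})}^2\le C\big(r^{-2}K^2+r^{-4}K^6\big),\qquad K=\|w\|_{L^2(U_r)}.\tag{2.4}
$$

*Proof.* By (2.1), (2.2) and the contraction principle in $L^{3,\infty}$, the equation $v=\mathcal S(1_{U_r}f-\operatorname{div}(v\otimes v))$ has a solution with $\|v\|_*+\|v\|_{W^{1,p}}\le C\varepsilon_0\le\gamma/4$ when $\varepsilon_0$ is small. The difference $w=u-v$ satisfies

$$
-\Delta w+\operatorname{div}T+\nabla\pi=0\ \text{ in }U_r,\qquad T=u\otimes w+w\otimes v.\tag{2.5}
$$

*Step 1: $w$ is locally in $H^1$.* Given $x\in B_r\cap\bar\Omega$, choose a standard ball $B'$ centered at $x$ whose closure lies in $B_r$ and in a good ball. On $U'=\Omega\cap B'$ we have $w\in W^{1,p}$ and $T\in L^{3/2,\infty}\subset L^p$, hence $\pi\in L^p$.

Let $\chi\in C_c^\infty(B')$ and $b=\mathcal B(w\cdot\nabla\chi)\in H_0^1(U')^3$. Put $y=\chi w-b\in V^p$ and $\tilde u=1_{U'}u$. Then, in $\Omega$,

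$$
\begin{aligned}
-\Delta y+\operatorname{div}(\tilde u\otimes y+y\otimes v)+\nabla(\chi\pi)
={}&-2(\nabla\chi\cdot\nabla)w-w\Delta\chi+\pi\nabla\chi+\nabla\chi\cdot T\\
&+\Delta b-\operatorname{div}(\tilde u\otimes b+b\otimes v).
\end{aligned}
$$

The first line on the right is in $L^p\subset H^{-1}$, and the second is in $H^{-1}$ by (2.1). Lemma 2.2 gives $\chi w\in H_0^1(\Omega)^3$. In particular, $G(t)=\|\nabla w\|_{L^2(U_t)}$ is finite for $t<r$.

*Step 2: the estimate.* Let $r/2\le\rho<t\le3r/4$, $d=t-\rho$ and $\tau=(\rho+t)/2$. Take cut-off functions $\chi\in C_c^\infty(B_\tau)$ and $\tilde\chi\in C_c^\infty(B_t)$, equal to one on $B_\rho$ and $B_\tau$ respectively, with gradients bounded by $C/d$. On $U_\tau$ put $b=\mathcal B(w\cdot\nabla\chi^2)$ and $\psi=\chi^2w-b$. Then $\psi\in H_0^1(U_\tau)^3$ is solenoidal, and

$$
\|\nabla b\|_{L^s}\le Cd^{-1}\|w\|_{L^s(U_\tau)}\quad(s=2,3),\qquad
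\|\nabla\psi\|_{L^2},\ \|\nabla(\tilde\chi w)\|_{L^2}\le Q:=G(t)+CK/d .
$$

We test (2.5) with $\psi$, writing $T=w\otimes w+v\otimes w+w\otimes v$. By (2.1), the terms containing $v$ contribute at most $C\gamma Q^2$. The cubic term equals

$$
\frac12\int|w|^2\,w\cdot\nabla\chi^2\,dx-\int(w\cdot\nabla)b\cdot w\,dx .
$$

By interpolation between $L^2$ and $L^6$, it is bounded by $Cd^{-1}\|w\|^3_{L^3(U_\tau)}\le Cd^{-1}K^{3/2}Q^{3/2}$. Therefore, for small $\gamma$,

$$
G(\rho)^2\le Cd^{-1}KG(t)+C\gamma Q^2+Cd^{-1}K^{3/2}Q^{3/2}
\le\tfrac12G(t)^2+Cd^{-2}K^2+Cd^{-4}K^6 .
$$

This has the form (2.3), and (2.4) follows. □

We shall also need the leading term of the state at a nonsingular interior point, which we take as the origin. Put

$$
[v]=\lim_{r\to0}\|v\|_{*,B_r(0)},\qquad E(x)=\frac1{8\pi}\Big(\frac I{|x|}+\frac{x\otimes x}{|x|^3}\Big).
$$

**Lemma 2.5.** *Let $0\in\Omega\setminus\Sigma(z)$, $a=\mu(\{0\})$ and $c=\vartheta(\{0\})$. Then*

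$$
|a|\le C[u]\le C\gamma,\qquad[u-Ea]\le C|a|^2,\qquad\Big[\theta-\frac c{4\pi\kappa|x|}\Big]\le C\gamma|c| .
$$

*Proof.* Let $f=\theta g+f_d+\mu$. For small $r$, the field $u-E*(1_{B_r}f-\operatorname{div}(1_{B_r}u\otimes u))$ solves the homogeneous Stokes system in $B_r$, so it is smooth there. The convolution inequalities of [15] give

$$
[u-Ea]\le C|f|(B_r\setminus\{0\})+C\|u\|_{*,B_r}^2 .
$$

Letting $r\to0$ we get $[u-Ea]\le C[u]^2$. Since $[Ea]$ is a fixed positive multiple of $|a|$ and $[u]<\gamma$, the numbers $[u]$ and $|a|$ are comparable. This proves the first two claims.

In the same way $[\theta-c/(4\pi\kappa|x|)]\le C[u][\theta]$. By Lemma 2.3, $[\theta]$ is finite. Hence $[\theta]\le C|c|$, and the last claim follows. □

### 2.3. Weak limits of admissible pairs

For every $a\in\mathbb R^3$ there is a Landau solution $U^a$ of the Navier–Stokes equations in $\mathbb R^3$ with force $a\delta_0$. It is smooth outside the origin and homogeneous of degree $-1$, and $\sup_x|x||U^a(x)|\to0$ as $a\to0$, see [14, 19]. We decrease $\varepsilon_0$ so that $\|U^a\|_*<\gamma$ for $|a|\le\varepsilon_0$. For the rest of the paper, $0<\varepsilon\le\varepsilon_0$.

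**Theorem 2.6.** *Let $(z_n,q_n)$ be admissible pairs with $\sup_nJ_\varepsilon(z_n,q_n)<\infty$. Pass to a subsequence such that $z_n\rightharpoonup z$ in $L^2$, $q_n\overset*\rightharpoonup q$, and $m_{z_n,q_n}\overset*\rightharpoonup m$ in $M(\bar\Omega)$. Let $S$ be the finite set of points $x\in\bar\Omega$ with $m(\{x\})\ge\varepsilon$. Then:*

*(i) $z_n\to z$ in $L^2$ outside every neighborhood of $S$;*

*(ii) $(z,q)$ is admissible and $\Sigma(z)\subset S$;*

*(iii) $m_{z,q}\le m$, and $J_\varepsilon(z,q)\le\liminf_nJ_\varepsilon(z_n,q_n)$.*

*In particular, this applies to finite-energy states with bounded $J$.*

*Proof.* Let $x\in\bar\Omega\setminus S$. Since $\theta_n$ is bounded in $L^2$, there is a standard ball $B_r(x)$ such that $m(\bar B_r)<\varepsilon$ and the total variation of $\theta_ng+f_d$ on $U_r$ is at most $\varepsilon$ for all $n$. For large $n$ we have $m_{z_n,q_n}(\bar B_r)<\varepsilon$. Thus $B_r$ contains no singular point of $z_n$, and Lemma 2.4 applies.

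We obtain $u_n=v_n+w_n$, with $w_n$ bounded in $H^1(U_{r/2})$ and hence in $L^6(U_{r/2})$. For some $\rho<r/2$ independent of $n$,

$$
\|u_n\|_{*,U_\rho}\le\gamma/4+\|w_n\|_{L^3(U_\rho)}\le\gamma/2 .
$$

By a partition of unity, $B_\rho(x)$ is good for these $z_n$. By Lemmas 2.3 and 2.4, $\chi z_n$ is bounded in $W_0^{1,p}$ for each $\chi\in C_c^\infty(B_\rho(x))$. Compactness of the embedding into $L^2$ proves (i). It also follows that $z$ satisfies both conditions of Definition 2.1 on $B_\rho(x)$.

Next we show that $z$ solves the equations across $S$. By (i), along a further subsequence,

$$
u_n\otimes z_n\overset*\rightharpoonup u\otimes z+\sum_{x\in S\cap\Omega}R_x\delta_x
$$

as measures on $\Omega$, with constant matrices $R_x$. For $Y=(y,\eta)\in C_c^\infty(\Omega)^4$ with $\operatorname{div}y=0$, put

$$
\mathcal R(Y)=-\int_\Omega\big(u\cdot\Delta y+\kappa\theta\Delta\eta+z\cdot(u\cdot\nabla)Y+(\theta g+f_d)\cdot y+h_d\eta\big)dx-\int_\Omega Y\cdot dq .
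$$

Passing to the limit in the equations gives $\mathcal R(Y)=\sum_xR_x:\nabla Y(x)$.

Fix $Y$ and $x\in S\cap\Omega$, and let $Y_\rho(\xi)=\rho Y(x+(\xi-x)/\rho)$. For small $\rho$ this is a test function of the same kind, and $\mathcal R(Y_\rho)=R_x:\nabla Y(x)$. On the other hand,

$$
|\mathcal R(Y_\rho)|\le C_Y\Big(\rho^{1/2}\|z\|_{L^2}+\int_{B_{C\rho}(x)}|z|^2\,d\xi\Big)+O(\rho)\longrightarrow0 .
$$

Hence $\mathcal R(Y)=0$. De Rham's theorem supplies the pressure, and (ii) is proved.

Finally, $|\mu|\le m$ by lower semicontinuity. At $x\in\Sigma(z)\subset S$ we have $m_{z,q}(\{x\})=\max\{|\mu|(\{x\}),\varepsilon\}\le m(\{x\})$. Thus $m_{z,q}\le m$. The other terms of $J_\varepsilon$ are weakly lower semicontinuous, which gives (iii). □

## 3. Existence of optimal controls

For $q=0$, system (1.1) has a finite-energy solution $z_0$. This follows from the Leray–Schauder theorem, since testing bounds first $\theta$ and then $u$ in $H_0^1$. Put $J_0=J(z_0,0)$. This number does not depend on $\alpha$ or $\beta$.

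**Theorem 3.1.** *The functional $J_\varepsilon$ attains its minimum on the set of admissible pairs. Every minimizer $(\bar z,\bar q)$ satisfies*

$$
\#\Sigma(\bar z)\le\frac{J_0}{\alpha\varepsilon},\tag{3.1}
$$

*and $J(\bar z,\bar q)\le J(z,q)$ for all admissible pairs with $\Sigma(z)=\emptyset$, in particular for those of finite energy.*

*Proof.* Apply Theorem 2.6 to a minimizing sequence. For a minimizer we have $\alpha\varepsilon\,\#\Sigma(\bar z)\le\alpha\,m_{\bar z,\bar q}(\bar\Omega)\le J_0$. The last claim holds because $J\le J_\varepsilon$, with equality when the singular set is empty. □

In the following cases we obtain minimizers of the original cost.

**Corollary 3.2.** *Suppose that one of the following holds:*

*(i) $\alpha\varepsilon>J_0$;*

*(ii) $\omega_{\rm f}=\omega_{\rm t}=\Omega$, $z_d\in(H^2\cap H_0^1)(\Omega)^4$, $\operatorname{div}u_d=0$, and $(\alpha,\beta)=t(\alpha_0,\beta_0)$ with $\alpha_0,\beta_0>0$ fixed and $t>0$ sufficiently small.*

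*Then every minimizer of $J_\varepsilon$ has empty singular set, and it minimizes $J$ among all admissible pairs with empty singular set. Furthermore:*

*(iii) If $\omega_{\rm f}$ is compact, then $J$ attains its minimum on the admissible pairs for which $\mu_1,\mu_2,\mu_3\ge0$ and $|\mu|(\{x\})\ge\varepsilon$ at every singular point.*

*Proof.* Case (i) follows from (3.1).

For (ii), suppose that $t_n\to0$ and that corresponding minimizers $(z_n,q_n)$ have singular points. The target $z_d$ is the state of an $L^2$-control, so the minimal values are $O(t_n)$. Hence $z_n\to z_d$ in $L^2$, while $m_{z_n,q_n}$ and $\vartheta_n$ stay bounded. Theorem 2.6, used with the weights $\alpha_0,\beta_0$, gives an admissible limit $(z_d,q)$ and a measure $m\ge|\mu|$. The singular points accumulate somewhere, so $m$ has an atom.

Comparison with $(z_d,q)$ yields

$$
\alpha_0\,m_{z_n,q_n}(\bar\Omega)+\beta_0\|\vartheta_n\|\le\alpha_0\|\mu\|+\beta_0\|\vartheta\| .
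$$

In the limit $m(\bar\Omega)\le\|\mu\|$, and so $m=|\mu|$. But $u_d$ is bounded, so $\mu$ has no atoms by Lemma 2.5. This is a contradiction.

In (iii), the measures $m_{z_n,q_n}=|\mu_n|$ of a minimizing sequence converge to $|\mu|$, by positivity and the compactness of $\omega_{\rm f}$. Theorem 2.6(iii) then gives $m_{z,q}=|\mu|$, so the limit satisfies the constraints. □

Singular points cannot be left out of the theory.

**Example 3.3.** Let $\omega_{\rm f}=\omega_{\rm t}=\Omega$, let $x_1,\dots,x_N\in\Omega$ be distinct, and let $\tau_1,\dots,\tau_N>0$ be arbitrary. Near $x_j$ put $\bar u=U^{\tau_je_3}(\cdot-x_j)$. By cutting off vector potentials in small annuli, extend $\bar u$ to a compactly supported solenoidal field that is smooth elsewhere. Then $\bar z=(\bar u,0)$ solves (1.1) with $\bar\mu=\sum_j\tau_je_3\delta_{x_j}$, $\bar\vartheta=h_d=0$ and a smooth $f_d$.

The point $x_j$ is nonsingular if $\tau_j\le\varepsilon_0$, so $J_\varepsilon(\bar z,\bar q)=J(\bar z,\bar q)$. By Lemma 2.5, it is singular if $\tau_j$ is large.

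Choose a solenoidal $\varphi_0\in C_c^\infty(\Omega)^3$ with $|\varphi_0|\le1$ and $\varphi_0(x_j)=-e_3$, for instance a sum of azimuthal fields supported in small disjoint tori. Let $\varphi=\alpha\varphi_0$, with $\alpha$ so small that $|D\varphi|\le1/4$. Define

$$
u_d=\bar u+2(D\varphi)\bar u+\Delta\varphi,\qquad\theta_d=g\cdot\varphi .
$$

Then $z_d\in L^{3,\infty}$. Let $(z,q)$ be admissible and $y=u-\bar u$. Testing the two momentum equations with $\varphi$ gives

$$
\int_\Omega(\bar z-z_d)\cdot(z-\bar z)\,dx=\int_\Omega y\cdot(D\varphi)y\,dx+\int_\Omega\varphi\cdot d(\mu-\bar\mu).
$$

Since $\int\varphi\cdot d\bar\mu=-\alpha\|\bar\mu\|$ and $\int\varphi\cdot d\mu\ge-\alpha\|\mu\|$, we obtain

$$
J_\varepsilon(z,q)\ge J(z,q)\ge J_\varepsilon(\bar z,\bar q)+\tfrac14\|z-\bar z\|_{L^2}^2 .
$$

Thus $(\bar z,\bar q)$ minimizes both $J$ and $J_\varepsilon$, and $\bar z$ is the only optimal state.

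## 4. First-order optimality conditions

In this section and the next, $\omega_{\rm f}=\omega_{\rm t}=\Omega$, the pair $(\bar z,\bar q)$ is a minimizer of $J_\varepsilon$, and $\Sigma=\Sigma(\bar z)$.

**Theorem 4.1.** *Let $\omega_{\rm f}=\omega_{\rm t}=\Omega$. There is $\Phi=(\varphi,\zeta)\in V^2\times H_0^1(\Omega)$ with $\|\varphi_i\|_{L^\infty}\le\alpha$ for $i=1,2,3$ and $\|\zeta\|_{L^\infty}\le\beta$, such that*

$$
\begin{cases}
-\Delta\varphi+\nabla\pi=2(D\varphi)\bar u+\bar\theta\nabla\zeta+\bar u-u_d,\\
-\kappa\Delta\zeta=\bar u\cdot\nabla\zeta+g\cdot\varphi+\bar\theta-\theta_d
\end{cases}\tag{4.1}
$$

*in the sense of distributions in $\Omega$. Moreover, $\Phi\in H^2_{\rm loc}(\Omega\setminus\Sigma)^4$, so $\Phi$ is continuous in $\Omega\setminus\Sigma$, and*

$$
\operatorname{supp}(\bar\mu_i^\pm)\setminus\Sigma\subset\{\varphi_i=\mp\alpha\},\qquad
\operatorname{supp}(\bar\vartheta^\pm)\setminus\Sigma\subset\{\zeta=\mp\beta\},\tag{4.2}
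$$

*where supports are taken relative to $\Omega$.*

The proof needs two lemmas. By Lemma 2.3, $\bar z\in W^{1,p}\cap L^{3,\infty}$ outside every neighborhood of $\Sigma$. For $Y=(y,\eta)$ define the linearized operator

$$
\mathcal L(Y,\pi)=(-\Delta y+\nabla\pi-\eta g,\ -\kappa\Delta\eta)+\operatorname{div}(\bar u\otimes Y+y\otimes\bar z).
$$

If $y$ is solenoidal, the state $\bar z+Y$ corresponds to the control

$$
\bar q+\mathcal L(Y,\pi)+\operatorname{div}(y\otimes Y).\tag{4.3}
$$

Let $\mathcal Y$ be the space of pairs $(Y,\pi)\in(H^2\cap H_0^1)(\Omega)^4\times H^1(\Omega)$ such that $\operatorname{div}y=0$ and $Y$ vanishes near $\Sigma$. For such pairs the last two terms of (4.3) lie in $L^1$, and $Y$ is bounded. These variations therefore preserve admissibility, the singular set, and the sum in (1.3).

**Lemma 4.2.** *Let $\Phi\in L^\infty(\Omega)^4$ satisfy*

$$
\int_\Omega\Phi\cdot\mathcal L(Y,\pi)\,dx=\int_\Omega(\bar z-z_d)\cdot Y\,dx\qquad\forall(Y,\pi)\in\mathcal Y .\tag{4.4}
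$$

*Then $\Phi\in V^2\times H_0^1(\Omega)$ and (4.1) holds in $\Omega$. Also $\Phi\in H^2_{\rm loc}(\Omega\setminus\Sigma)^4$, with local bounds that depend on $\Phi$ only through $\|\Phi\|_{L^\infty}$.*

*Proof.* In this proof, constants $C'$ may depend on the data, on $\bar z$ and on $\|\Phi\|_{L^\infty}$. In Steps 1 and 2 they may also depend on the cut-off function. Taking $Y=0$ shows that $\operatorname{div}\varphi=0$.

*Step 1: local $H^1$-regularity.* Let $B$ be a standard ball with $\bar B\cap\Sigma=\emptyset$, let $U=\Omega\cap B$ and $\chi\in C_c^\infty(B)$. For $Y$ supported in $\bar U$, the convection, buoyancy and tracking terms in (4.4) are bounded by $C'\|Y\|_{H^1}$, because $\bar u\in L^2$ and $\nabla\bar z\in L^p(U)$.

Given $F\in L^2(\Omega)^3$, let $y=\mathcal SF$, with pressure $\pi$ of mean zero, and let $b=\mathcal B(y\cdot\nabla\chi)\in H_0^2(U)^3$. Then

$$
-\Delta(\chi y-b)+\nabla(\chi\pi)=\chi F-2(\nabla\chi\cdot\nabla)y-y\Delta\chi+\pi\nabla\chi+\Delta b .
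$$

Using $((\chi y-b,0),\chi\pi)\in\mathcal Y$ in (4.4), we find

$$
\Big|\int_\Omega\chi\varphi\cdot F\,dx\Big|\le C'\big(\|y\|_{H^1}+\|\pi\|_{L^2}\big)\le C'\|F\|_{H^{-1}} .
$$

Hence $\chi\varphi\in H_0^1(\Omega)^3$. The same argument without $b$ and $\pi$ gives $\chi\zeta\in H_0^1(\Omega)$.

Integration by parts in (4.4) now gives (4.1) in $\Omega\setminus\Sigma$. By (2.1), its right-hand sides lie in $H^{-1}(U)$. So the pressure is in $L^2(U)$, and test functions from $H_0^1(U)$ are allowed.

*Step 2: interior $H^2$-regularity.* Let $B\subset\Omega$ be good, $\chi\in C_c^\infty(B)$ and $\tilde u=1_B\bar u$. By Step 1,

$$
-\kappa\Delta(\chi\zeta)=\tilde u\cdot\nabla(\chi\zeta)+F_1\quad\text{in }\mathbb R^3,
$$

where $F_1\in L^2$ has compact support. By (2.1) and its dual, the operator $W\mapsto\kappa^{-1}\nabla(-\Delta)^{-1}(\tilde u\cdot W)$ has norm at most $C\gamma\le1/2$ on both $L^2(\mathbb R^3)$ and $H^1(\mathbb R^3)$. Since $\nabla(-\Delta)^{-1}F_1\in H^1$, the Neumann series gives $\nabla(\chi\zeta)\in H^1$.

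Consequently $\bar\theta\nabla\zeta\in L^2_{\rm loc}(\Omega\setminus\Sigma)$, and

$$
-\Delta(\chi\varphi)+\nabla(\chi\pi)=2D(\chi\varphi)\tilde u+F_2,\qquad\operatorname{div}(\chi\varphi)\in H^1(\mathbb R^3),
$$

where $F_2\in L^2$ has compact support. The gradient part of $\chi\varphi$ is in $H^2$. After applying the Leray projection to the equation, the same Neumann series argument gives $\nabla(\chi\varphi)\in H^1$. All bounds so far have the stated dependence on $\Phi$.

*Step 3: the singular points.* Let $B_r$ be a standard ball with $\bar B_r\cap\Sigma=\emptyset$, and put $G(t)=\|(\nabla\varphi,\sqrt\kappa\nabla\zeta)\|_{L^2(U_t)}$. With $\rho,t,d,\chi$ as in Step 2 of Lemma 2.4, test (4.1) with $Y=(\chi^2\varphi-b,\chi^2\zeta)$, where $b=\mathcal B(\varphi\cdot\nabla\chi^2)$.

The $L^2$- and $L^4$-bounds for $\nabla b$ and Morrey's inequality give

$$
\|Y\|_{L^\infty}\le C'r/d,\qquad\|\nabla Y-\chi^2\nabla\Phi\|_{L^2}\le C'r^{3/2}/d .
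$$

The right-hand sides of (4.1) are bounded pointwise by $C'(|\bar z||\nabla\Phi|+1+|\bar z|+|z_d|)$. Therefore

$$
G(\rho)^2\le\tfrac12G(t)^2+C'\frac{r^2}{d^2}A,\qquad A=r+\int_{U_r}\big(|\bar z|^2+|z_d|^2\big)dx .
$$

The iteration lemma gives $G(r/2)^2\le C'A$, with $C'$ independent of the ball.

The part in $\Omega$ of each small dyadic shell around a point of $\Sigma$ is covered by a bounded number of such balls $B_{r/2}$. They can be chosen with $r$ comparable to the radius of the shell and with $B_r$ inside the neighboring shells. Summing over the shells gives $\nabla\Phi\in L^2(\Omega\setminus\Sigma)$. Since $\Phi$ is bounded and points have zero capacity, $\Phi\in H_0^1(\Omega)^4$.

The right-hand sides of (4.1) now belong to $L^1(\Omega)$. Near $x\in\Sigma\cap\Omega$, a smooth solenoidal test field $y$ is the curl of a smooth field $\psi$ with $\psi(x)=0$. Let $\chi_\rho$ be a cut-off function at scale $\rho$ around $x$. The fields $y-\operatorname{curl}(\chi_\rho\psi)$ vanish near $x$, are uniformly bounded, and converge to $y$ in $H^1$ and almost everywhere. Scalar test functions are cut off directly. Hence (4.1) holds in all of $\Omega$. □

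The variations in $\mathcal Y$ change only the absolutely continuous part of the control. The next lemma allows us to vary the singular part.

**Lemma 4.3.** *Let $K$ be a finite union of disjoint closed balls, each contained in a good ball inside $\Omega$, and let $k\in M(K)^4$. There is a smooth curve $t\mapsto(Z^t,\varpi^t)$, defined for small $|t|$, with values in $(W^{1,p}\cap L^{3,\infty})^4\times L^p$ and with the following properties.*

*It vanishes at $t=0$, and its values are supported in a fixed compact subset of $\Omega\setminus\Sigma$. The state $\bar z+Z^t$ is admissible with singular set $\Sigma$, and its control (4.3) is $\bar q+tk+\ell^t$, where $t\mapsto\ell^t\in L^1$ is smooth and $\ell^0=0$.*

*Proof.* The balls can be enlarged slightly and kept disjoint, so it suffices to treat one of them. Choose balls with $K\subset B'\Subset B$, where $\bar B$ lies in a good ball inside $\Omega$. Let $\chi\in C_c^\infty(B')$ equal one on $K$, and put $\tilde z=(\tilde u,\tilde\theta)=1_B\bar z$. Consider, for $Y=(y,\eta)\in L^{3,\infty}(\Omega)^4$, the equation

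$$
Y+\mathcal S\operatorname{div}\big(\tilde u\otimes Y+y\otimes\tilde z+\chi\,y\otimes Y\big)=t\,\mathcal Sk .\tag{4.5}
$$

Here $\mathcal S$ is the Stokes solution operator on the first three components and the scalar one on the last. The linearization at $Y=0$ is block triangular. Its diagonal blocks involve only $\tilde u$, and they are invertible by the proof of Lemma 2.2. The implicit function theorem gives a smooth curve of solutions $Y^t$ with $Y^0=0$. By (2.2) it is also smooth in $W_0^{1,p}$, and the associated pressures $\pi^t$ are smooth in $L^p$.

Put $b^t=\mathcal B(y^t\cdot\nabla\chi)\in W_0^{2,p}(B')^3$, $Z^t=\chi Y^t-(b^t,0)$ and $\varpi^t=\chi\pi^t$. Multiply the differential form of (4.5) by $\chi$ and compare with (4.3). The control equals $\bar q+tk$ plus terms of three kinds:

* commutators with $\chi$, which are bounded functions times $Y^t$, $\nabla Y^t$, $\pi^t$, $\bar z\otimes Y^t$ or $Y^t\otimes Y^t$;
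* the terms $\chi\eta^tg$ and $\Delta b^t$;
* divergences of products of $b^t$ with $\bar z$, $\chi Y^t$ or $b^t$.

Multiplication maps $W^{2,p}\times W^{1,p}$ continuously into $W^{1,1}$. So each of these terms is a bounded linear or quadratic function of $(Y^t,\pi^t)\in W^{1,p}\times L^p$ with values in $L^1$. Finally, $B$ remains good for small $|t|$, and the state is unchanged outside $\bar B'$. □

*Proof of Theorem 4.1.* Let $N(q)=\alpha\|\mu\|+\beta\|\vartheta\|$. Its directional derivative $N'(\bar q;\cdot)$ is sublinear and bounded above by $N$. Put $n=\alpha|\bar\mu|+\beta|\bar\vartheta|$.

Take $K$ as in Lemma 4.3 and $k=-1_K\bar q$. Let $(Y_*,\pi_*)$ and $\ell$ be the derivatives of $(Z^t,\varpi^t)$ and $\ell^t$ at $t=0$. Then $\mathcal L(Y_*,\pi_*)=k+\ell$.

Consider $(Y,\pi)=s(Y_*,\pi_*)+(Y_0,\pi_0)$ with $s\in\mathbb R$ and $(Y_0,\pi_0)\in\mathcal Y$. For small $t>0$ the state $\bar z+Z^{st}+tY_0$ is admissible, and it equals $\bar z+tY+O(t^2)$ in $L^2$. Its control is $\bar q+t\mathcal L(Y,\pi)+O(t^2)$ in total variation, because the mixed convection terms are $O(t^2)$ in $L^1$. The sum in (1.3) is unchanged. By minimality,

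$$
-\int_\Omega(\bar z-z_d)\cdot Y\,dx\le N'(\bar q;\mathcal L(Y,\pi)).
$$

Applying this to $\pm(Y,\pi)$ shows that the left-hand side depends only on $\mathcal L(Y,\pi)$. By the Hahn–Banach theorem it extends to a linear functional $\lambda$ on $M(\Omega)^4$ with $\lambda\le N'(\bar q;\cdot)$. On $L^1$, the functional $-\lambda$ is represented by some $\Phi_K\in L^\infty$ with the bounds stated in the theorem. This function satisfies (4.4), so Lemma 4.2 applies.

Now mollify $(Y_*,\pi_*)$ and insert the result in (4.4). By (2.1), the images under $\mathcal L$ converge in $W^{-1,p}$. Since $\Phi_K\in W^{1,4}_{\rm loc}(\Omega\setminus\Sigma)$, we obtain

$$
-\lambda(k+\ell)=\int_\Omega(\bar z-z_d)\cdot Y_*\,dx=\int_\Omega\Phi_K\cdot dk+\int_\Omega\Phi_K\cdot\ell\,dx .
$$

Therefore

$$
\int_K\Phi_K\cdot d\bar q=\lambda(k)\le N'(\bar q;k)=-n(K).\tag{4.6}
$$

By the Vitali–Besicovitch covering theorem there are increasing sets $K_j$ of the above type with $n((\Omega\setminus\Sigma)\setminus K_j)\to0$. By Lemma 4.2, a subsequence of $\Phi_{K_j}$ converges weakly\* in $L^\infty$ and locally uniformly in $\Omega\setminus\Sigma$. The limit $\Phi$ has the same bounds and satisfies (4.4), hence the conclusions of Lemma 4.2. Dominated convergence in (4.6) gives

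$$
\int_{\Omega\setminus\Sigma}\Phi\cdot d\bar q\le-n(\Omega\setminus\Sigma).
$$

Together with the bounds on $\Phi$ and its continuity, this implies (4.2). □

## 5. Dirac masses in optimal controls

**Theorem 5.1.** *Let $\omega_{\rm f}=\omega_{\rm t}=\Omega$ and $z_d\in L^3(\Omega)^4$. If $(\bar z,\bar q)$ minimizes $J_\varepsilon$, then every atom of $\bar\mu$ or $\bar\vartheta$ lies in $\Sigma(\bar z)$. In particular, $\bar q$ has at most $J_0/(\alpha\varepsilon)$ atoms, and it has none in cases (i) and (ii) of Corollary 3.2.*

Example 3.3 with small $\tau_j$ shows that the first assertion fails for $z_d\in L^{3,\infty}$.

We first compute the leading term that a point force produces in the adjoint velocity. Let $\Lambda(x)=|x|^5/(2880\pi)$ and $\mathcal P=\Delta I-\nabla\operatorname{div}$. Then $\Delta^2\Lambda=|x|/(8\pi)$, $\Delta^4\Lambda=-\delta_0$ and $Ea=\mathcal P(a\Delta^2\Lambda)$. For a symmetric matrix $H$ and $a\in\mathbb R^3$, put

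$$
\Psi_{H,a}=-\mathcal PH\mathcal P(a\Lambda).
$$

This field is solenoidal, even and homogeneous of degree one. It solves $-\Delta\Psi+\nabla\pi=HEa$ in $\mathbb R^3$, and $\|\nabla^2\Psi_{H,a}\|_{L^2(B_1)}\le C|H||a|$.

**Lemma 5.2.** *There is an absolute constant $c_0>0$ such that, if $|e|=1$ and $\operatorname{tr}H+7\,e\cdot He\ge-c_0|H|$, then*

$$
\min_{|x|=1}e\cdot\Psi_{H,e}(x)\le-c_0|H| .
$$

*Proof.* Otherwise compactness gives $e$ and $H$ with $|e|=|H|=1$, $\operatorname{tr}H+7\,e\cdot He\ge0$ and $e\cdot\Psi_{H,e}\ge0$. We have $e\cdot\Psi_{H,e}=-Q(\partial)\Lambda$, where

$$
Q(\xi)=V(\xi)\cdot HV(\xi),\qquad V(\xi)=|\xi|^2e-(\xi\cdot e)\xi .
$$

The mean of $V\otimes V$ over the unit sphere is $(I+7e\otimes e)/15$. Averaging over rotations, we find that the mean of $e\cdot\Psi_{H,e}$ over the unit sphere equals

$$
-\frac{\operatorname{tr}H+7\,e\cdot He}{120\pi}\le0 .
$$

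Hence $Q(\partial)\Lambda=0$. Applying $\Delta^4$ gives $Q(\partial)\delta_0=0$, so $Q=0$. The range of $V$ contains the open half-space $\{v:v\cdot e>0\}$. Therefore $H=0$, a contradiction. □

*Proof of Theorem 5.1.* Let $\Phi$ be given by Theorem 4.1. Take a point of $\Omega\setminus\Sigma$ as the origin, and put $a=\bar\mu(\{0\})$ and $c=\bar\vartheta(\{0\})$. On $B_1$ define

$$
(u_r,\theta_r)(x)=r\bar z(rx),\qquad(\varphi_r,\zeta_r)(x)=\frac{\Phi(rx)-\Phi(0)}r .
$$

The first scaling preserves the norm $\|\cdot\|_*$. If $F\in L^3$ near the origin, then $rF(r\,\cdot)\to0$ in $L^2(B_1)$. We use (2.1) in the form $\|vw\|_{L^2(B_1)}\le C\|v\|_{*,B_1}\|w\|_{H^1(B_1)}$. The symbol $o(1)$ refers to $r\to0$.

*Step 1: $c=0$ and $\theta_r\nabla\zeta_r\to0$ in $L^2(B_1)$.* Suppose first that $|\zeta(0)|<\beta$. By (4.2), $\bar\vartheta$ vanishes near the origin. By Lemma 2.3, $\bar\theta\in L^6$ there. Since $\nabla\zeta\in L^6$ as well, $\bar\theta\nabla\zeta\in L^3$ near the origin, and both claims follow.

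Now let $\zeta(0)=-\beta$. The case $\zeta(0)=\beta$ is the same after changing the sign of the second equation in (4.1). We have $c\ge0$, $\zeta_r\ge0$, $\zeta_r(0)=0$ and

$$
-\kappa\Delta\zeta_r=u_r\cdot\nabla\zeta_r+\theta_r+o(1)\quad\text{in }L^2(B_1).\tag{5.1}
$$

Let $M(r)=\|\zeta_r\|_{H^2(B_1)}$. Write $\zeta_r=h+w$, with $h$ harmonic and $w\in(H^2\cap H_0^1)(B_1)$. By (5.1) and Lemma 2.5,

$$
\|w\|_{H^2}\le C(\gamma M(r)+c)+o(1).
$$

The function $h$ is nonnegative and $h(0)=-w(0)$, so $\|h\|_{H^2(B_{1/2})}\le C\|w\|_{H^2}$. Hence $M(r/2)\le C(\gamma M(r)+c)+o(1)$. For small $\gamma$ this gives $\limsup_{r\to0}M(r)\le Cc$.

By Lemma 2.5, the right-hand side of (5.1) thus differs from $c/(4\pi\kappa|x|)$ by at most $C\gamma c+o(1)$ in $L^2(B_1)$. The Green function of $B_1$ is square integrable, so

$$
0\le\frac1{4\pi}\int_{\partial B_1}\zeta_r\,dS-\zeta_r(0)\le-\frac c{8\pi\kappa^2}+C\gamma c+o(1).
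$$

For small $\gamma$ this forces $c=0$. Then $M(r)\to0$, and $\theta_r\nabla\zeta_r\to0$ in $L^2(B_1)$.

*Step 2: choice of a scale.* Suppose that $a\ne0$. Recall that $|a|\le C\gamma$. By (4.2), $\varphi_i(0)=-\alpha\operatorname{sign}a_i$ whenever $a_i\ne0$. Therefore

$$
a\cdot\varphi_r\ge0\quad\text{in }B_1 .\tag{5.2}
$$

Let $A_r$ be the mean of $\nabla\varphi_r$ over $B_1$. Put $H_r=I+A_r+A_r^T$ and $X(r)=\|\nabla^2\varphi_r\|_{L^2(B_1)}$. Since $\operatorname{tr}H_r=3$, we have $|H_r|\ge1$. By (4.1), Step 1, Lemma 2.5 and Poincaré's inequality, for all small $r$,

$$
-\Delta\varphi_r+\nabla\pi_r=H_rEa+F_r,\qquad\|F_r\|_{L^2(B_1)}\le C|a|X(r)+C|a|^2|H_r| .\tag{5.3}
$$

Write $\varphi_r=\Psi_{H_r,a}+w+h$, where $w=E*(1_{B_1}F_r)$. Then $h$ solves the homogeneous Stokes system in $B_1$, so its components are biharmonic. Hence

$$
\|\nabla^2w\|_{L^2}\le C\|F_r\|_{L^2(B_1)},\qquad\sup_{B_{1/2}}|\nabla^2h|\le C\big(X(r)+|a||H_r|\big).\tag{5.4}
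$$

For $0<\tau\le1/2$ we have $X(\tau r)=\tau^{-1/2}\|\nabla^2\varphi_r\|_{L^2(B_\tau)}$, and so

$$
X(\tau r)\le C\tau X(r)+C\tau^{-1/2}|a|\big(X(r)+|H_r|\big).
$$

Fix $\tau$ with $C\tau\le1/8$. For small $\gamma$ we obtain $X(\tau r)\le\frac14X(r)+C_1|a||H_r|$.

If $X(r)>4C_1|a||H_r|$ held for all small $r$, then $X(\tau r)\le X(r)/2$ would hold for all small $r$. This is incompatible with the lower bound $X(r)>4C_1|a|$. So we can fix a small $r$ for which (5.3) holds and, with $H=H_r$,

$$
X(r)\le C|a||H|,\qquad\|F_r\|_{L^2(B_1)}\le C|a|^2|H| .\tag{5.5}
$$

*Step 3: the contradiction.* Let $e=a/|a|$. Since $\varphi_r(0)=0$, the Sobolev and Poincaré inequalities give $|\varphi_r(x)-A_rx|\le CX(r)$ in $B_1$. Using (5.2) at $x=\pm e/2$, we get $|e\cdot A_re|\le C|a||H|$. Thus, for small $\gamma$,

$$
\operatorname{tr}H+7\,e\cdot He=10+14\,e\cdot A_re\ge-C\gamma|H|\ge-c_0|H| .
$$

Let $\sigma=|a|^{1/2}\le1/2$. By Lemma 5.2 there is $x$ with $|x|=\sigma$ and $a\cdot\Psi_{H,a}(x)\le-c_0\sigma|a|^2|H|$.

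We take the symmetric second difference of $\varphi_r=\Psi_{H,a}+w+h$ at the origin. It vanishes on affine functions, so by (5.4) and (5.5) the contributions of $w$ and $h$ are at most $C|a|^2|H|$ and $C\sigma^2|a||H|$. Since $\Psi_{H,a}$ is even and vanishes at the origin, (5.2) yields

$$
0\le a\cdot\big(\varphi_r(x)+\varphi_r(-x)\big)\le\big(-2c_0|a|^{1/2}+C|a|\big)|a|^2|H| .
$$

The right-hand side is negative when $0<|a|\le C\gamma$ and $\gamma$ is small. Hence $a=0$. The remaining assertions follow from (3.1) and Corollary 3.2. □

**Remark 5.3.** Theorems 4.1 and 5.1 give no condition on the size or direction of a Dirac mass at a singular point. We do not know whether an optimal state can have singular points when $z_d\in L^3$ and both controls act on the whole domain.
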